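\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\allowdisplaybreaks

\begin{document}

\title{The Complexity of Bayesian Opponent Modeling\\ in Imperfect-Information Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent facing a static opponent drawn from a known prior maximizes its next payoff by best responding to the posterior mean. In imperfect-information games this Bayesian best response is usually approximated by sampling or replaced by a response to the posterior mode. We show that, under the learning with errors assumption, it has no efficient substitute in general. We give explicit zero-sum games built from a uniformly dealt card, fair dice, and three public binary decisions of the opponent. When the opponent is drawn from the standard Dirichlet prior, the Bayesian best response earns nearly the full best-response value after polynomially many hands. Every efficient agent earns an arbitrarily small fraction of this value, even with unlimited offline precomputation and any polynomial number of hands. The same games are hard for every prior that draws the action probabilities independently from a common density of bounded variation. We complement this with polynomial-time algorithms for the posterior mean when the Dirichlet prior is log-concave in sequence form, and when actions are public and the number of private states is bounded.
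\end{abstract}

\section{Introduction}
\label{se:intro}
The purpose of modeling an opponent is to win more than an equilibrium strategy would. The cleanest version of the problem has two players and a known extensive-form game with perfect recall. The opponent's strategy $\bs$ is drawn once from a known prior, and the game is then played repeatedly. We call each repetition a \emph{hand}. After each hand we learn a set of leaves containing the one that was reached, as specified by an \emph{observability function}~\cite{Ganzfried25}. The standard prior gives the action probabilities at each information set an independent Dirichlet distribution, usually with all parameters equal to 2~\cite{Southey05}.

Our payoff is linear in the opponent's \emph{realization plan}, which lists the product of the opponent's action probabilities along each of its action sequences. So the expected payoff in the next hand is maximized by a best response to the posterior mean of the realization plan~\cite{Ganzfried18}. We call this the \emph{Bayesian best response} (BBR). In this paper BBR always refers to the exact posterior.

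Southey et al.~\cite{Southey05} regarded BBR as an ideal and approximated it with a fixed sample from the prior. Ganzfried and Sun~\cite{Ganzfried18} computed it exactly when the opponent makes a single public decision, in time exponential in the numbers of private states and actions. Ganzfried~\cite{Ganzfried25} showed that the sampled approximation is not consistent. He proposed responding to the posterior mode, which for a class of Dirichlet priors solves a convex program and converges to the true strategy when the observations identify it. These works leave open whether BBR can be computed efficiently, and if not, whether some other efficient agent can earn about as much.

Worst-case hardness would not answer the second question, because a hard history might almost never arise against an opponent drawn from the prior. We therefore prove a bound on payoffs in the Bayesian model itself. Let $\nu$ be a distribution on $[0,1]$ whose density has bounded variation on $\mathbb{R}$. Every Beta distribution with both parameters at least 1 qualifies. In a game with binary decisions, the \emph{$\nu$-prior} draws the probability of action 1 independently from $\nu$ at each information set of the opponent.

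\begin{theorem}
\label{th:main}
For every integer $k\ge4$ there is an explicit sequence of two-player zero-sum games $G_{n,k}$, of size polynomial in $n$ and value $0$, with the following properties for every $\nu$ as above. Let the opponent be drawn from the $\nu$-prior. Let $V$ be the expected payoff of a best response to its true strategy. Then $V$ is a positive constant depending only on $\nu$, and:
\begin{enumerate}
\item[(a)] There is a polynomially bounded $T_0(n)$ such that, after any $t\ge T_0$ hands, BBR has expected payoff at least $V-O(1/n)$ in the next hand.
\item[(b)] Under the learning with errors assumption, every efficient agent has expected payoff at most $5/\sqrt{k}$ in the next hand after any polynomial number of hands, for all large $n$.
\end{enumerate}
\end{theorem}

We have $V\ge1/6$ for the uniform prior and $V\ge9/70$ for Dirichlet parameters equal to 2. Efficient agents are circuits of polynomial size that may depend arbitrarily on the game and the prior. They include sampled BBR, responses to the mode, polynomially long Markov chain computations, and polynomial-size networks trained offline for any length of time.

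Nothing cryptographic is built into the game or the prior. The opponent's own random strategy supplies the hard instance. Its card has a rank and a suit, and we see only one of the two. Hands that show the rank eventually reveal how the two cards of that rank are played, but not which card is which. Hands that show the suit reveal sums over all ranks. Matching the two kinds of information is a random subset-sum problem with a unique solution, and BBR solves it.

Section~\ref{se:hard} proves Theorem~\ref{th:main}. Section~\ref{se:variants} shows that the gap persists over a match in which all payoffs are observed and the opponent is identifiable, and that two decisions per hand suffice if the game is chosen at random. Section~\ref{se:alg} shows that with a Dirichlet prior whose parameters are at least 1, both a second decision and many private states are needed. It also shows that for the priors of~\cite{Ganzfried25} the mean, like the mode, can be approximated in polynomial time.

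\section{Hardness of Bayesian opponent modeling}
\label{se:hard}
Throughout, $n$ is sufficiently large, logarithms are to base 2, and implicit constants may depend on $\nu$ and $k$. Let $K\ge2$ bound the variation of the density of $\nu$, and hence also its supremum. Put
\[
m=\left\lceil\frac{n}{k\log n}\right\rceil,\qquad D=n^{8k+2},\qquad \xi=n^{-2k}.
\]
A hand of $G_{n,k}$ proceeds as follows.
\begin{enumerate}
\item The opponent is privately dealt a uniformly random card with rank $r\in[n]$ and suit $s\in\{+,-\}$.
\item The opponent publicly chooses $a\in\{0,1\}$. A fair die $j\in[m]$ is rolled publicly. The opponent publicly chooses $b\in\{0,1\}$.
\item A fair coin is tossed. On tails the suit is announced and the hand ends with payoff $0$.
\item On heads the rank is announced and we secretly guess the suit. A fair die $\ell\in[D]$ is rolled publicly, and the opponent publicly chooses $i\in\{0,1\}$. We win $1$ if our guess was right and lose $1$ otherwise.
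\end{enumerate}
As in~\cite{Ganzfried18}, payoffs are not disclosed during the match. We remove this feature in Section~\ref{se:variants}. The game has value $0$, since we can guess at random and the opponent can ignore its suit.

Write $p=(a,j)$ and $h=(p,b)$, so that there are $2m$ values of $p$ and $4m$ values of $h$. For the card $(r,s)$, let $x_{rs}(a)$ be the probability of first action $a$. Let $u_{rs}(p)$ and $z_{rs}(h,\ell)$ be the probabilities of action 1 at the second and third decisions. The realization probabilities after two decisions are
\[
y_{rs}(p,1)=x_{rs}(a)u_{rs}(p),\qquad y_{rs}(p,0)=x_{rs}(a)(1-u_{rs}(p)).
\]
Define $S_r=y_{r+}+y_{r-}$, $\Delta_r=y_{r+}-y_{r-}$, and $w_r=x_{r+}(1)-x_{r-}(1)$. Then
\begin{equation}
\label{eq:flow}
\Delta_r(p,0)+\Delta_r(p,1)=(2a-1)w_r.
\end{equation}
The \emph{record} of a hand is its public part. Its distribution does not depend on our play:
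\begin{align}
\Pr(h,s)&=\frac{1}{8nm}\Big(\sum_rS_r(h)+sR(h)\Big),& R(h)&=\sum_r\Delta_r(h),\label{eq:suit}\\
\Pr(h,r,\ell,1)&=\frac{W_r(h,\ell)}{4nmD},& W_r(h,\ell)&=\sum_sy_{rs}(h)z_{rs}(h,\ell),\label{eq:rank}
\end{align}
and $\Pr(h,r,\ell,0)=(S_r(h)-W_r(h,\ell))/(4nmD)$. A guessing rule $g(r,h)\in\{\pm1\}$ has expected payoff
\begin{equation}
\label{eq:pay}
\frac1{4nm}\sum_{r,h}g(r,h)\Delta_r(h).
\end{equation}
Thus $V$ is the average of $\Ex|\Delta_r(h)|$ over $(r,h)$, which depends only on $\nu$. By~\eqref{eq:flow}, $V\ge\frac12\Ex|w_1|>0$.

\begin{definition}
\label{de:agent}
An efficient agent is a family of randomized circuits of size polynomial in $n$. It receives the records of $t(n)$ hands, where $t$ is polynomially bounded. It may adaptively ask to see the suit in up to $n/\log n$ of the hands in which the rank was announced. It then plays hand $t+1$.
\end{definition}

Both parts of Theorem~\ref{th:main} concern the $2m\times n$ matrix $\bB$ with entries
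\[
B_{pr}=\Delta_r(p,1)=x_{r+}(a)u_{r+}(p)-x_{r-}(a)u_{r-}(p).
\]
Call a random $2m\times n$ matrix \emph{smooth} if its entries are independent and have densities of variation at most $Kn^2$. Let $\mathcal E$ be the event that all $x_{rs}(a)$ and all $|w_r|$ are at least $n^{-2}$. It has probability $1-O(1/n)$. If we condition on all action probabilities except the $u_{r+}(p)$, then $\bB$ is smooth whenever $\mathcal E$ holds.

\begin{proposition}
\label{pr:unique}
If $\bB$ is smooth, then with probability at least $1-2^{-n}$ the sum of every nonempty set of its columns has $\ell_\infty$ norm greater than $3n\xi$.
\end{proposition}
\begin{proof}
For a fixed set, the $2m$ coordinates of the sum are independent and have densities at most $Kn^2$. They all lie in $[-3n\xi,3n\xi]$ with probability at most
\[
(6Kn^3\xi)^{2m}\le n^{(4-2k)2m}\le n^{-2km}\le2^{-2n}.
\]
Take a union bound over the sets.
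\end{proof}

\begin{proposition}
\label{pr:recover}
Let $T_0=64n^{8k+4}m^2D^2$. There is a function of the first $T_0$ records that, with probability $1-O(1/n)$ over the opponent and the play, estimates every $\Delta_r(h)$ to within $\xi$.
\end{proposition}
\begin{proof}
We recover the absolute values, then the signs within each rank, and then one sign per rank.

\emph{Absolute values.} Let $\eta=\xi^2/\sqrt n$, so that $D\eta^2=n$ and $T_0=n(8nmD/\eta)^2$. There are polynomially many possible records. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ all their frequencies are within $\eta/(8nmD)$ of their probabilities. By~\eqref{eq:suit} and~\eqref{eq:rank}, we then know every $R(h)$, $S_r(h)$ and $W_r(h,\ell)$ to within $\eta$.

Let $\mu$ and $v>0$ be the mean and variance of $\nu$. Given the probabilities at the first two decisions, the variables $W_r(h,1),\dots,W_r(h,D)$ are independent, lie in $[0,2]$, and satisfy
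\begin{equation}
\label{eq:moment}
\Ex\,W_r(h,\ell)^2=\mu^2S_r(h)^2+v\sum_sy_{rs}(h)^2
=\Big(\mu^2+\frac v2\Big)S_r(h)^2+\frac v2\Delta_r(h)^2.
\end{equation}
The average of their squares is within $4\eta$ of this value except with probability $2e^{-2n}$. So with probability $1-e^{-\Omega(n)}$ we know every $\Delta_r(h)^2$ to within $O(\eta)\le\xi^2$, and hence every $|\Delta_r(h)|$ to within $\xi$.

\emph{Signs within a rank.} Let $d_{pr}=\Delta_r(p,1)-\Delta_r(p,0)=2B_{pr}-(2a-1)w_r$. We may assume that $\mathcal E$ holds and that, for each $r$, the $2m+1$ numbers $|w_r|$ and $|d_{pr}|$ are pairwise more than $8\xi$ apart. Indeed, there are $O(n^3)$ comparisons, and by smoothness each fails with probability $O(n^2\xi)$.

Fix $r$. Attach signs to the estimated absolute values to obtain a vector $\widehat\Delta_r$ for which the $2m$ numbers
\[
(2a-1)\big(\widehat\Delta_r(p,0)+\widehat\Delta_r(p,1)\big)
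\]
differ pairwise by at most $4\xi$. The true signs qualify by~\eqref{eq:flow}. For any qualifying choice there are $f(h)\in\{\pm1\}$ with $|\widehat\Delta_r(h)-f(h)\Delta_r(h)|\le\xi$. Therefore the numbers
\[
(2a-1)\big(f(p,0)\Delta_r(p,0)+f(p,1)\Delta_r(p,1)\big)
\]
differ pairwise by at most $8\xi$. The number indexed by $p$ equals $f(p,1)w_r$ if $f(p,0)=f(p,1)$, and equals $\pm d_{pr}$ otherwise. Comparison with any other index rules out the second case. Since $2|w_r|>8\xi$, the function $f$ is then constant. Thus $\|\widehat\Delta_r-f_r\Delta_r\|_\infty\le\xi$ for a single unknown sign $f_r$.

\emph{One sign per rank.} Let $\widehat R$ be our estimate of $R$. Search exhaustively for signs $f'_r$ such that
\[
\Big\|\sum_rf'_r\widehat\Delta_r-\widehat R\Big\|_\infty\le(n+1)\xi.
\]
The choice $f'_r=f_r$ qualifies. For any qualifying choice let $J=\{r:f'_r\ne f_r\}$. Then
\[
2\Big\|\sum_{r\in J}\Delta_r\Big\|_\infty=\Big\|\sum_rf'_rf_r\Delta_r-R\Big\|_\infty\le2(n+1)\xi.
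\]
On the event of Proposition~\ref{pr:unique} this forces $J=\emptyset$. We output the vectors $f'_r\widehat\Delta_r$.
\end{proof}

By~\eqref{eq:pay}, guessing the sign of this estimate has expected payoff at least $V-2\xi-O(1/n)$. BBR does at least as well as any rule based on the same observations. This proves part (a) of Theorem~\ref{th:main}.

For part (b) we use the decision form of the learning with errors (LWE) assumption, with polynomial modulus and inverse-polynomial noise rate, against circuits. It is usually instantiated with a truncated discretized Gaussian, for which Regev~\cite{Regev09} gave a quantum reduction from approximating worst-case lattice problems within polynomial factors.

\begin{assumption}[LWE]
\label{as:lwe}
For every constant $c\ge1$ there are a polynomially bounded modulus $q=q(\lambda)\ge\lambda^c$ and a distribution $\chi$ on integers of absolute value at most $q/\lambda^c$ with the following property. Let $M$ be polynomially bounded in $\lambda$. Draw $\mathbf A\in\mathbb Z_q^{M\times\lambda}$ and $\mathbf v\in\mathbb Z_q^\lambda$ uniformly, and draw $\boldsymbol\epsilon$ from $\chi^M$. Then polynomial-size circuits have negligible advantage in distinguishing $(\mathbf A,\mathbf A\mathbf v+\boldsymbol\epsilon\bmod q)$ from a uniform pair.
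\end{assumption}

Take $\lambda=\lceil\sqrt n\rceil$ and $M=2m$. A \emph{lossy} matrix is $\bU=\mathbf A\mathbf C+\mathbf E\bmod q$, where $\mathbf C\in\mathbb Z_q^{\lambda\times n}$ is uniform and $\mathbf E$ has independent entries from $\chi$. Replacing one column at a time shows that polynomial-size circuits cannot distinguish a lossy matrix from a uniform one. The use of such matrices to hide information comes from~\cite{Peikert08,Goldwasser10}.

We will write $\bU$ into the low-order digits of the opponent's strategy. Regard its entries as integers in $\{0,\dots,q-1\}$. Let $Q=n^5$, let the $\theta_{pr}$ be independent and uniform on $[0,1)$, and define
\[
B^{\bU}_{pr}=\frac1Q\left(\lfloor QB_{pr}\rfloor+\frac{U_{pr}+\theta_{pr}}{q}\right).
\]
Each entry moves by at most $1/Q$.

\begin{proposition}
\label{pr:plant}
\emph{(i)} If $\bB$ is smooth and $\bU$ is uniform and independent of $\bB$, then the distributions of $\bB^{\bU}$ and $\bB$ are within statistical distance $K/n$.

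\emph{(ii)} Fix $\bB$, $\theta$ and a lossy $\bU$ such that $\bB^{\bU}$ has entries in $[-1,1]$. There is a function $L_0$ on $\{\pm1\}^n$ with at most $2^{12n/k+o(n)}$ values such that $L_0(\be)=L_0(\be')$ implies $\|\bB^{\bU}(\be-\be')\|_\infty\le\lambda^{-c}$.
\end{proposition}
\begin{proof}
(i) The number $(U_{pr}+\theta_{pr})/q$ is uniform on $[0,1)$. So the density of $B^{\bU}_{pr}$ is obtained by averaging that of $B_{pr}$ over consecutive intervals of length $1/Q$. This changes a density in $L^1$ by at most its variation divided by $Q$. Summing over the $2mn\le n^2$ independent entries gives $n^2\cdot Kn^2/Q=K/n$.

(ii) Choose integer representatives for $\mathbf A$ and $\mathbf C$. For some integer matrix $\mathbf N$,
\[
Q\bB^{\bU}=\mathbf N+\frac{\mathbf A\mathbf C}{q}+\frac{\mathbf E+\theta}{q},
\]
and the last term has entries of absolute value at most $2\lambda^{-c}$. Define $L_0(\be)=(\mathbf N+\mathbf A\mathbf C/q)\be$. If $L_0(\be)=L_0(\be')$, then $\|\bB^{\bU}(\be-\be')\|_\infty\le4n\lambda^{-c}/Q\le\lambda^{-c}$.

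The fractional parts of the coordinates of $L_0(\be)$ are determined by $\mathbf C\be\bmod q$, which has at most $q^\lambda$ values. Each coordinate has absolute value at most $n(Q+2)$, so its integer part has at most $3n^6$ values. Hence $L_0$ has at most $q^\lambda(3n^6)^{2m}=2^{12n/k+o(n)}$ values.
\end{proof}

The constant $c$ affects only the $o(n)$ term. This is why one sequence of games will be hard for every polynomial number of hands.

\begin{proposition}
\label{pr:lower}
Under Assumption~\ref{as:lwe}, every efficient agent has expected payoff at most $\sqrt{24\ln2/k}+o(1)$ in $G_{n,k}$ against an opponent drawn from the $\nu$-prior.
\end{proposition}
\begin{proof}
Fix an agent that uses $t$ hands, and choose a constant $c$ with $\lambda^c\ge t$. Given $\bU$, we construct an opponent as follows. Draw $\bs$ from the prior. Call it \emph{good} if $\mathcal E$ holds and every $u_{r+}(p)$ lies in $[n^{-3},1-n^{-3}]$. This has probability $1-O(1/n)$. If $\bs$ is good, let $\bs^{\bU}$ be obtained by adjusting the $u_{r+}(p)$ so that $\bB$ becomes $\bB^{\bU}$. Each of them moves by at most $n^2/Q=n^{-3}$, so this is a valid strategy. If $\bs$ is not good, let $\bs^{\bU}=\bs$. Finally, draw $\be$ uniformly from $\{\pm1\}^n$. Let $\bs^{\bU,\be}$ be obtained by exchanging the entire strategies of the two cards of rank $r$ whenever $e_r=-1$.

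\emph{Uniform $\bU$.} By Proposition~\ref{pr:plant}(i), the distribution of $\bs^{\bU}$ is within statistical distance $O(1/n)$ of the prior. The prior is invariant under the exchanges, so the same holds for $\bs^{\bU,\be}$. The agent's expected payoff against $\bs^{\bU,\be}$ is thus within $O(1/n)$ of its payoff against the prior.

\emph{From uniform to lossy $\bU$.} Fix $(\bs,\theta,\be)$. Each action probability of $\bs^{\bU,\be}$ depends on at most one entry of $\bU$. A polynomial-size circuit can store its $q$ possible values to $n$ binary digits. On input $\bU$, this circuit simulates the $t+1$ hands and the agent, including the answers to its questions, with exponentially small error. It outputs the payoff of the last hand. By Assumption~\ref{as:lwe}, the expected output changes by $o(1)$ when $\bU$ is lossy instead of uniform. This bound is uniform in $(\bs,\theta,\be)$, since a circuit family can store a nearly worst triple for each $n$. We may therefore average over the triple. It remains to bound the payoff for lossy $\bU$.

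\emph{Lossy $\bU$.} Fix a good $\bs$ and fix $\theta,\mathbf A,\mathbf C,\mathbf E$. From now on $\Delta_r$ and $w_r$ refer to $\bs^{\bU}$. The vector $\be$ is still uniform. The probabilities~\eqref{eq:rank} do not depend on $\be$, and the probabilities~\eqref{eq:suit} depend on it only through $R_{\be}=\sum_re_r\Delta_r$. Define
\[
L(\be)=\Big(L_0(\be),\ \Big\lfloor\lambda^c\sum_re_rw_r\Big\rfloor\Big).
\]
This function also has at most $2^{12n/k+o(n)}$ values. Let $\be^*$ be the lexicographically first sign vector with $L(\be^*)=L(\be)$. By Proposition~\ref{pr:plant}(ii) and~\eqref{eq:flow}, $\|R_{\be}-R_{\be^*}\|_\infty\le2\lambda^{-c}$. By~\eqref{eq:suit}, the distributions of one record under $\be$ and $\be^*$ are within statistical distance $\lambda^{-c}/n$.

Modify the experiment by drawing the first $t$ records from $\bs^{\bU,\be^*}$. We still use $\bs^{\bU,\be}$ for the last hand, and for the conditional distribution of each requested suit given its record. This changes the expected payoff by at most $2t\lambda^{-c}/n\le2/n$.

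Let $Y$ consist of the first $t$ records, the agent's random bits, and the answers it receives. Given $L(\be)$, the records and random bits are independent of $\be$. The answers consist of at most $n/\log n$ bits. So the mutual information, in nats, satisfies
\[
I(\be;Y)\le\big(12n/k+o(n)\big)\ln2.
\]
The signs $e_r$ are independent, so $\sum_rI(e_r;Y)\le I(\be;Y)$. Pinsker's inequality gives $I(e_r;Y)\ge\frac12\Ex\big[\Ex[e_r\mid Y]^2\big]$. The agent's guessing rule $g$ for the last hand is a function of $Y$, and $|\Delta_r(h)|\le1$. By~\eqref{eq:pay} and the Cauchy--Schwarz inequality, its expected payoff is
\[
\Ex\,\frac1{4nm}\sum_{r,h}g(r,h)e_r\Delta_r(h)
\le\frac1n\sum_r\Ex\big|\Ex[e_r\mid Y]\big|
\le\sqrt{\frac{2I(\be;Y)}{n}}
\le\sqrt{\frac{24\ln2}{k}}+o(1).\qedhere
\]
\end{proof}

Since $24\ln2<25$, this completes the proof of Theorem~\ref{th:main}. The lossy opponents occur only inside the proof. The theorem concerns an opponent drawn from the unmodified prior.

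\begin{corollary}
\label{co:mean}
Suppose that Assumption~\ref{as:lwe} holds and $k>(13/V)^2$. Given $T_0$ records of $G_{n,k}$ against an opponent drawn from the $\nu$-prior, no polynomial-size circuit family approximates every coordinate of the posterior mean to within $V/10$ with probability at least $1-V/10$.
\end{corollary}
\begin{proof}
Such an approximation gives the posterior mean of every $\Delta_r(h)$ to within $V/5$. Guessing its sign loses at most $2V/5$ relative to BBR, and failures cost at most $2\cdot V/10$ in expectation. The resulting efficient agent would earn $2V/5-o(1)>5/\sqrt k$.
\end{proof}

\section{Showdowns and shorter games}
\label{se:variants}
In $G_{n,k}$ payoffs are hidden and the records do not identify the whole strategy. We now remove both features. Fix any polynomially bounded match length $T\ge nT_0$, and let $N=\lceil\sqrt n\rceil$. Change the game so that a hand in which we guess ends in a \emph{showdown} with probability $N/T$, independently of everything else. At a showdown the card is displayed and our guess wins or loses 1. In every other hand the payoff is $0$.

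We now observe every payoff. A showdown reveals the whole path of play, so the observations identify the opponent's realization plan whatever we do. The posterior mode of~\cite{Ganzfried25} is therefore consistent in this game.

\begin{corollary}
\label{co:showdown}
Over $T$ hands of the game with showdowns, BBR has expected total payoff at least $(V-o(1))N$. Under Assumption~\ref{as:lwe}, every polynomial-size agent has expected total payoff at most $(5/\sqrt k+o(1))N$.
\end{corollary}
\begin{proof}
The expected payoff of any guessing rule is $N/T$ times~\eqref{eq:pay}. After the first $T_0\le T/n$ hands, BBR does at least as well as the rule obtained from Proposition~\ref{pr:recover}. Before that its expected payoff is nonnegative. This gives the first claim.

For the second, choose for each $n$ the hand in which the agent's expected payoff is largest. An agent as in Definition~\ref{de:agent} can simulate the match up to this hand by selecting the showdowns at random and asking for those suits. By Markov's inequality it needs more than $n/\log n$ questions with probability $o(1)$. Apply Theorem~\ref{th:main}(b).
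\end{proof}

So efficient agents can need more hands than BBR by an arbitrarily large polynomial factor, even in games where they eventually learn everything. Next we reduce the number of decisions, at the cost of choosing the chance probabilities at random.

\begin{theorem}
\label{th:two}
For every $k\ge4$ there is an efficiently samplable family of zero-sum games in which the opponent makes at most two public binary decisions per hand and both conclusions of Theorem~\ref{th:main} hold. Here $V=\frac12\Ex|w_1|$, expectations include the choice of the game, and the agent receives the game as input.
\end{theorem}
\begin{proof}
Draw a $2m\times n$ matrix $\Gamma$ with independent uniform entries in $[0,1]$. The game uses these entries rounded to $n$ binary digits. The opponent is dealt $(r,s)$ and chooses $a$ as before, and then a fair coin is tossed. On heads, step 4 of $G_{n,k}$ is played. On tails, a uniform $p\in[2m]$ is announced together with a signal $s'\in\{\pm1\}$ that has probability $(1+ss'\Gamma_{pr})/2$, and the payoff is $0$. A guessing rule earns $\frac1{4n}\sum_{r,a}g(r,a)(2a-1)w_r$, which gives the value of $V$. Put $B_{pr}=\Gamma_{pr}w_r$. Up to a rounding error of at most $2^{-n}$,
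\begin{equation}
\label{eq:signal}
\Pr(a,p,s')=\frac1{16nm}\Big(\sum_{r,s}x_{rs}(a)+s'(2a-1)\sum_rB_{pr}\Big).
\end{equation}
Conditional on the opponent's strategy, $\bB$ is smooth whenever $\mathcal E$ holds.

For (a), apply~\eqref{eq:moment} with $x_{rs}(1)$ in place of $y_{rs}(h)$. This recovers every $|w_r|$ to within $\xi$, and hence each column of $\bB$, up to sign, to within $2\xi$. By~\eqref{eq:signal} we know the sum of the columns to within $\xi$. The last step of Proposition~\ref{pr:recover}, with tolerance $(2n+1)\xi\le3n\xi$, recovers the sign of every $w_r$.

For (b), follow the proof of Proposition~\ref{pr:lower}, but produce $\bB^{\bU}$ by adjusting $\Gamma$. Call $(\bs,\Gamma)$ good if $\mathcal E$ holds and all $\Gamma_{pr}$ lie in $[n^{-3},1-n^{-3}]$. The exchanges given by $\be$ are applied to the strategy only. For uniform $\bU$, the resulting game and opponent are jointly within statistical distance $O(1/n)$ of their true distribution. Each entry of the adjusted $\Gamma$ depends on one entry of $\bU$, so the simulating circuit can also give the game to the agent. For lossy $\bU$ the game is independent of $\be$. By~\eqref{eq:signal}, the record distribution depends on $\be$ only through $\bB^{\bU}\be$, apart from exponentially small rounding errors. The replacement of $\be$ by $\be^*$ and the information bound then apply without change.
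\end{proof}

\section{Algorithms}
\label{se:alg}
We first consider the priors of~\cite{Ganzfried25}. Let $\mathcal Y$ be the polytope of realization plans $\by$, with one coordinate $y_\tau$ for each action sequence $\tau$ of the opponent. As shown there, independent Dirichlet priors with parameters $\beta_\tau$ give a posterior density on $\mathcal Y$ proportional to
\begin{equation}
\label{eq:post}
\prod_\tau y_\tau^{\alpha_\tau-1}\prod_{t=1}^T\psi_t(\by),
\qquad
\alpha_\tau=\beta_\tau-\sum_{I}\Big(\sum_{a\in A(I)}\beta_{\tau a}-1\Big).
\end{equation}
Here $I$ ranges over the opponent's information sets whose preceding sequence is $\tau$, and $A(I)$ is the set of actions at $I$. Each likelihood factor $\psi_t$ is a linear form whose coefficients are nonnegative and sum to 1. When all $\alpha_\tau\ge1$, the mode is the solution of a convex program. The same condition makes the mean tractable, by a direct application of volume computation.

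\begin{theorem}
\label{th:volume}
Consider any two-player game with perfect recall, any observability function, and any possible history of $T$ hands. If all $\alpha_\tau$ are rational and at least $1$, then every coordinate of the posterior mean can be computed to relative error $\varepsilon$, with probability $1-\delta$, in time polynomial in the input length, $T$, $\sum_\tau\alpha_\tau$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
Write~\eqref{eq:post} as $\prod_i\phi_i(\by)$, where each $\phi_i$ is a likelihood factor or a power $y_\tau^\gamma$ with $0<\gamma\le1$. There are at most $T+\sum_\tau\alpha_\tau$ factors, and each is concave with values in $[0,1]$. Make $\mathcal Y$ full-dimensional by eliminating the empty sequence and one action at each information set. The bodies
\[
\mathcal C=\{(\by,\boldsymbol\zeta):\by\in\mathcal Y,\ 0\le\zeta_i\le\phi_i(\by)\text{ for all }i\},\qquad
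\mathcal C_\tau=\{(\by,\boldsymbol\zeta,\zeta_0):(\by,\boldsymbol\zeta)\in\mathcal C,\ 0\le\zeta_0\le y_\tau\}
\]
are convex, and the posterior mean of $y_\tau$ is $\mathrm{vol}(\mathcal C_\tau)/\mathrm{vol}(\mathcal C)$.

Dyer, Frieze and Kannan~\cite{Dyer91} approximate the volume of a convex body, given a weak membership oracle and inner and outer balls. Their running time is polynomial in the dimension, the encoding lengths of the balls, $1/\varepsilon$ and $\log(1/\delta)$. Our bodies lie in the unit cube and have polynomial-time weak membership tests. For the inner ball, let $\by^0$ be the plan of the uniformly random strategy. Its coordinates and the values $\phi_i(\by^0)$ are at least $2^{-\mathrm{poly}}$. Within some distance $2^{-\mathrm{poly}}$ of $\by^0$, every coordinate keeps at least three quarters of its value, and hence so does every $\phi_i$. Setting each extra coordinate to half its upper bound at $\by^0$ gives the center of an inner ball of radius $2^{-\mathrm{poly}}$.
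\end{proof}

If payoffs lie in $[-1,1]$, relative error $\varepsilon$ changes the computed payoff of each of our strategies by at most $\varepsilon$. A best response to the estimate is therefore within $2\varepsilon$ of BBR. If the opponent acts at most once per hand, then $\alpha_\tau=\beta_\tau$. So for the standard prior, Theorems~\ref{th:two} and~\ref{th:volume} place the boundary of tractability between one decision and two.

In larger games the condition $\alpha_\tau\ge1$ has a statistical price. Suppose that $d$ information sets of the opponent, each with at least two actions, lie below $\tau$. Induction in~\eqref{eq:post} gives $\beta_\tau\ge d+1$. Then $T$ fully observed hands move the posterior mean of the last action probability in $\tau$ by at most $T/d$. Such a prior cannot learn an early decision until the number of hands is comparable to the size of the opponent's remaining tree.

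Our second algorithm allows arbitrary Dirichlet parameters. Say that a game has \emph{public actions and $H$ private states} if the opponent's information sets are pairs $(i,h)$, where $i\in[H]$ is dealt at the start and $h$ is a node in a tree of public histories that we observe. The games of Theorems~\ref{th:main} and~\ref{th:two} have this form with $H=2n$.

\begin{proposition}
\label{pr:dp}
In a game with public actions and $H$ private states, the posterior mean under any independent Dirichlet prior can be computed exactly after $T$ hands. The number of arithmetic operations is $(T+2)^{2H}$ times a polynomial in $T$ and the size of the game.
\end{proposition}
\begin{proof}
The likelihood of hand $t$ has the form $\sum_i\omega_{ti}\,y(i,h_t)$, where $h_t$ is its public history and the $\omega_{ti}$ are known. We compute the prior expectation of a product of such factors, allowing $h_t$ to be any node. The posterior mean of $y(i,h)$ is a ratio of two of these expectations, one with $y(i,h)$ as an extra factor.

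Let $y(i,h\to h')$ be the product of the opponent's action probabilities between $h$ and $h'$ in state $i$. Define the polynomial
\[
\Phi_h(X_1,\dots,X_H)=\Ex\prod_{t:\,h_t\text{ at or below }h}\ \sum_i\omega_{ti}X_i\,y(i,h\to h_t).
\]
Factors with $h_t=h$ are deterministic linear forms, which we multiply in last. Distinct subtrees involve independent parameters. So if the opponent does not act at $h$, the remaining factors contribute the product of the children's polynomials.

If the opponent acts at $h$ with probabilities $\sigma_{ia}$ and parameters $\beta_{ia}$, they contribute $\Ex\prod_a\Phi_{ha}(\sigma_{1a}X_1,\dots,\sigma_{Ha}X_H)$. Writing $(\beta)_d$ for the rising factorial, the Dirichlet moments are
\[
\Ex\prod_a\sigma_{ia}^{d_{ia}}=\frac{\prod_a(\beta_{ia})_{d_{ia}}}{(\sum_a\beta_{ia})_{\sum_ad_{ia}}}.
\]
We therefore multiply the coefficient of each monomial $\prod_iX_i^{d_i}$ in $\Phi_{ha}$ by $\prod_i(\beta_{ia})_{d_i}$ and take the product of the resulting polynomials over $a$. We then divide the coefficient of $\prod_iX_i^{d_i}$ in this product by $\prod_i(\sum_a\beta_{ia})_{d_i}$. Every polynomial that arises has degree at most $T+1$, so one multiplication takes $O((T+2)^{2H})$ operations. The desired expectation is the value of the root polynomial at $(1,\dots,1)$.
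\end{proof}

\section{Related research}
\label{se:related}
Sampled BBR was introduced in~\cite{Southey05} and extended to several opponents in~\cite{Ganzfried22}. Proposition~\ref{pr:dp} extends the exact algorithm of~\cite{Ganzfried18} to any number of rounds and removes its exponential dependence on the number of actions. Expanding a censored likelihood into Dirichlet moments is classical~\cite{Dickey87}. Nguyen, Seo and Wang~\cite{Nguyen26} speed up the computation of a posterior mode under a concavity condition on the prior, and prove that regret vanishes in the limit when payoffs are observed and exploration is sufficient. Guo~\cite{Guo26} studies the cost of safely forcing showdowns, and Caen et al.~\cite{Caen26} train a transformer to model and exploit opponents. Corollary~\ref{co:showdown} is compatible with asymptotic guarantees, but shows that no efficient method can match BBR over a finite match in every game.

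The closest hardness results that we know concern other inference problems. Sontag and Roy~\cite{Sontag11} prove worst-case NP-hardness of posterior sampling in a topic model with very small Dirichlet parameters. Gupta et al.~\cite{Gupta24} prove hardness of posterior sampling for a prior that encodes a one-way function. Liu~\cite{Liu26} studies Bayesian decisions when the experiment is described by a circuit. Gupte, Vafa and Vaikuntanathan~\cite{Gupte24} obtain hard sparse regression problems from lattices by choosing the design. In Theorem~\ref{th:main} the game is fixed, the data come from the model, and the prior at each information set may be uniform.

Our proof borrows several ideas. Lossy functions are due to Peikert and Waters~\cite{Peikert08}, and the lossy matrix $\mathbf A\mathbf C+\mathbf E$ is due to Goldwasser et al.~\cite{Goldwasser10}. Reductions from lattice problems to signed sums of random real numbers appear in the work of Vafa and Vaikuntanathan~\cite{Vafa25}. The ambiguity between two cards is the label switching familiar from mixture models~\cite{Stephens00}. The step specific to games is that later decisions, through~\eqref{eq:moment} and~\eqref{eq:flow}, reduce a continuous prior on earlier decisions to one hidden bit per rank. Theorem~\ref{th:volume} is in the tradition of log-concave integration~\cite{Applegate91}, which Kalai and Vempala~\cite{Kalai02} applied to a similar integral for universal portfolios.

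\section{Conclusion}
\label{se:conclusion}
We asked whether an efficient agent can earn what the Bayesian best response earns against a static opponent drawn from a known prior. Under the LWE assumption the answer is no, even for the standard prior and an explicit game in which all of the opponent's actions are public. The loss can be all but an arbitrarily small fraction of the gain from opponent modeling. For the standard prior the problem becomes tractable if the opponent decides only once per hand, or if its actions are public and it has a bounded number of private states. It is also tractable in every game for Dirichlet priors with sequence-form parameters at least 1.

The lower bound is asymptotic, its polynomials have large degree, and it makes no claim about a particular game such as Texas hold 'em. We do not know whether two decisions suffice for an explicit game. It would also be useful to know how large the Dirichlet parameters must be before BBR becomes tractable against opponents drawn from the prior. Our results show that no constant is enough, while suitable parameters linear in the size of the remaining tree are.

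\end{document}
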